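\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{note}{Note}
\numberwithin{equation}{section}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Her}{\mathscr{H}}
\newcommand{\Cd}{\mathscr{C}}
\newcommand{\Dd}{\mathscr{D}}
\newcommand{\Gen}{\mathscr{G}}
\newcommand{\Us}{\mathscr{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}

\title{Codes with a Missing Distance in the Hermitian Rank Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
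The weight distribution of a code shows which distances occur in it, and the Singleton bound measures the cost of excluding all of the distances $1,\ldots,d$. This paper studies the cost of excluding the single distance $d$, for codes of $n\times n$ Hermitian matrices over $\F_{q^2}$ with the rank metric. All constants are independent of $q$. Once $d$ exceeds an absolute constant, every code missing $d$, linear or not, has diameter less than $d$ after at most $q^{n^2-d^2/100}$ codewords are deleted. For large $n$ and $0.99n\le d\le n$, the largest such codes have exactly $q^{(d-1)^2}$ codewords, and they are classified. A linear code with no codeword of rank $d$, but with one of larger rank, has redundancy at least a constant multiple of $dn$, which is the order given by the Singleton bound. The least redundancy of a code missing $d$ is shown to have order $d(n-d+1)$ for linear codes, and also for arbitrary codes when $d$ is even or is at least a fixed proportion of $n$. These results give a Hermitian Frankl--R\"odl theorem, and solve the Hermitian Erd\H{o}s--S\'os problem in a linear range.
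\end{abstract}

\section{Introduction}

Much of the behaviour of an error-correcting code is governed by the distances between its codewords. For codes of matrices under the rank metric, introduced by Delsarte \cite{Del} and Gabidulin \cite{Gab}, the distances of a code and of its dual are linked by a MacWilliams identity. Gadouleau and Yan \cite{GY} expressed it as a transformation of weight enumerators. Friedlander \cite{Fri} did the same for Hermitian matrices, where the parameter $q$ becomes $-q$, and derived moment identities which simplify below the minimum distance of the dual code and above its diameter.

Both ends of the distance distribution have been studied as extremal problems. At the lower end, Schmidt \cite{Sch} proved that a linear code of $n\times n$ Hermitian matrices in which the ranks $1,\ldots,d$ are absent has redundancy at least $dn$. At the upper end, sets of bounded diameter are the subject of Erd\H{o}s--Ko--Rado theory. For Hermitian forms and the associated polar spaces we refer to Pepe, Storme and Vanhove \cite{PSV}, Ihringer and Metsch \cite{IM1,IM2}, and Schmidt and Wei{\ss} \cite{SW}. Sets with only one non-zero distance are treated in \cite{DGS,GLSV}. In this paper we ask what can happen between the two ends. How large can a code be if just one prescribed distance $d$ fails to occur?

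For families of sets this is the forbidden intersection problem of Erd\H{o}s and S\'os, with exact results due to Frankl and F\"uredi \cite{FF} and exponential bounds due to Frankl and R\"odl \cite{FR}. Versions for matrices without a symmetry condition were obtained by Ellis, Kindler and Lifshitz \cite{EKL} and by Kelman, Lindzey and Sheinfeld \cite{KLS}. We know of no corresponding theorem for Hermitian matrices, where the sign of $-q$ creates an obstacle. When $d$ is odd, the graph joining matrices at distance $d$ has an eigenvalue below $-q^{-d}$ times its valency. The ratio bound therefore cannot give a redundancy greater than $d+1$.

Our results hold for every prime power $q$ and for $1\le d\le n$, subject to the restrictions stated.
\begin{enumerate}
\item If $d$ exceeds an absolute constant, then every code missing $d$ is the union of a set of diameter less than $d$ and a set of at most $q^{n^2-d^2/100}$ matrices (Theorem \ref{thm:main}).
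\item If $n$ exceeds an absolute constant and $d\ge0.99n$, then a code missing $d$ has at most $q^{(d-1)^2}$ codewords. Up to translation and change of basis, equality holds only for the matrices supported on a $(d-1)\times(d-1)$ block (Theorem \ref{thm:exact}).
\item If a linear code has no codeword of rank $d$ but has one of larger rank, then its redundancy is at least $c\,dn$, where $c>0$ is absolute (Theorem \ref{thm:gap}). A single gap in the weight distribution thus costs a fixed fraction of what it costs to exclude all of $1,\ldots,d$.
\item The least redundancy of a linear code missing $d$ has order $d(n-d+1)$. The same holds for arbitrary codes if $d$ is even, or if $d\ge\alpha n$ for a fixed $\alpha>0$ (Corollary \ref{cor:order}).
\end{enumerate}

The central step is Theorem \ref{thm:uniform}. It says that a sufficiently dense family of generators of a Hermitian polar space covers the points almost evenly, unless some point is covered far too often. It does the job that global hypercontractivity does in \cite{EKL,KLS}, but its proof uses only second moments. We combine it with a two-family deformation modelled on that of Frankl and R\"odl \cite{FR}, and with a decomposition of the kind introduced by Kupavskii and Zakharov \cite{KZ}.

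Section \ref{sec:prelim} collects definitions, examples and counting formulas. Section \ref{sec:short} develops shortening and puncturing and proves the covering theorem just described. The Missing Distance Theorem is proved in Section \ref{sec:main}. Section \ref{sec:moments} uses moments of the dual distribution to treat small distances, and Section \ref{sec:exact} determines the largest codes when $d\ge0.99n$ and $n$ is large.

Two questions are left open. We do not determine the order of the least redundancy of non-linear codes when $d$ is odd and $d=o(n)$. Also, the constants have not been optimised. Example \ref{ex:border} shows that $0.99$ cannot be replaced by a number below $0.8$, and it would be interesting to know whether $0.8$ is the true threshold.

\section{Preliminaries}\label{sec:prelim}

Throughout, $q$ is a prime power, $Q=q^2$ and $b=-q$. For $z\in\F_Q$ put $\overline z=z^q$ and $\tr z=z+\overline z$. We fix a non-trivial additive character $\chi$ of $\F_q$ and put $\psi=\chi\circ\tr$. A parameter is \emph{large} if it exceeds a suitable absolute constant. The constants in $O(1)$ are also absolute.

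\subsection{Codes of Hermitian Matrices}

Let $\Her_{q,n}$ be the $n^2$-dimensional $\F_q$-space of $n\times n$ matrices $H$ over $\F_Q$ with $H=H^\dagger$. The rank of $H$ is written $R(H)$, and the distance between $H$ and $J$ is $R(H-J)$. Two Hermitian matrices of the same order are congruent exactly when they have the same rank.

\begin{defn}
A \textbf{\textit{code}} is a non-empty subset $\Cd\subseteq\Her_{q,n}$. It is \textbf{\textit{linear}} if it is an $\F_q$-subspace. Its \textbf{\textit{redundancy}} is $\rho(\Cd)=n^2-\log_q|\Cd|$, and its \textbf{\textit{diameter}} is the greatest distance between two codewords. For $1\le d\le n$, the code \textbf{\textit{misses}} $d$ if no two codewords are at distance exactly $d$.
\end{defn}

A code missing $d$ meets each coset of $\F_qG$ at most once, where $G$ is any matrix of rank $d$. Its redundancy is therefore at least $1$.

\begin{exmp}\label{ex:block}
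Let $S\subseteq\F_Q^n$ be a subspace of dimension $n-r$ and let $J\in\Her_{q,n}$. We call $\{H\in\Her_{q,n}:(H-J)S=0\}$ an \textbf{\textit{$r$-block}}. After a translation and a change of basis, it consists of the matrices supported on the first $r$ rows and columns. A $(d-1)$-block has $q^{(d-1)^2}$ codewords and misses $d$.
\end{exmp}

\begin{exmp}\label{ex:border}
Let $d=2s+1$. The matrices whose leading principal submatrix of order $n-s$ is zero form a code of size $q^{s(2n-s)}$ which misses $d$. It is larger than a $(d-1)$-block when $0<d-1<4n/5$.
\end{exmp}

We use the following constructions of maximum Hermitian rank distance (MHRD) codes.

\begin{thm}[{\cite[Section 4]{Sch}}]\label{thm:MHRD}
If $1\le e\le n$, and $e$ is odd or $e=n$, then $\Her_{q,n}$ contains a linear code of size $q^{n(n-e+1)}$ in which every non-zero codeword has rank at least $e$.
\end{thm}

\begin{lem}\label{lem:anticode}
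If $1\le d\le n$, then a code of diameter less than $d$ has redundancy at least $n(n-d+1)/2$.
\end{lem}

\begin{proof}
Apply Theorem \ref{thm:MHRD} with $e=d$, or with $e=d+1$ if $d$ is even and $d<n$. This gives a linear code of size at least $q^{n(n-d+1)/2}$, and each of its cosets meets the given code at most once.
\end{proof}

\subsection{Counting Subspaces and Matrices}

Since $\prod_{i\ge1}(1-4^{-i})>2/3$, the number of $j$-dimensional subspaces of $\F_Q^m$ lies between $Q^{j(m-j)}$ and $\frac32Q^{j(m-j)}$. For the same reason, a random $n\times i$ matrix over $\F_Q$ with $i\le n$ has rank $i$ with probability greater than $2/3$.

There are $q^{k^2}\prod_{i=1}^k(1+b^{-i})\ge\frac12q^{k^2}$ non-singular matrices in $\Her_{q,k}$ \cite[(15)]{Sch}. Choosing the kernel first, we obtain
\begin{equation}\label{eq:corank}
|\{H\in\Her_{q,m}:R(H)=m-j\}|\ge\tfrac12q^{m^2-j^2}\qquad(0\le j\le m).
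\end{equation}

\subsection{Hermitian Matrices as Generators}

A \textbf{\textit{space of index $m$}} is a $2m$-dimensional $\F_Q$-space $V$ with a non-degenerate Hermitian form $\ip{\cdot}{\cdot}$. A subspace $K$ is \textbf{\textit{isotropic}} if $K\subseteq K^\perp$, and a vector is isotropic if its span is. A \textbf{\textit{generator}} is a subspace $A$ with $A=A^\perp$. The set of generators is written $\Gen(V)$.

The following counts are standard \cite[Section 9.4]{BCN}. The number of generators is
\begin{equation}
N_m=\prod_{i=1}^m(q^{2i-1}+1),\qquad q^{m^2}\le N_m<2q^{m^2}.
\end{equation}
A non-zero isotropic vector lies in a proportion $u_m=1/(q^{2m-1}+1)$ of the generators, and there are $(Q^m-1)/u_m$ such vectors. For $m\ge1$,
\begin{equation}\label{eq:um}
1\le(Q^m-1)u_m<q.
\end{equation}
If $K$ is isotropic of dimension $k$, then $V_K=K^\perp/K$ is a space of index $m-k$. Its generators are the spaces $A/K$ with $K\subseteq A\in\Gen(V)$.

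Choose $\theta\ne0$ with $\overline\theta=-\theta$, and give $\F_Q^n\times\F_Q^n$ the Hermitian form
\[
\ip{(y,z)}{(y',z')}=\theta(y'^\dagger z-z'^\dagger y).
\]
For $H\in\Her_{q,n}$ the graph $A_H=\{(y,Hy):y\in\F_Q^n\}$ is a generator, and
\begin{equation}\label{eq:graph}
\dim(A_H\cap A_J)=n-R(H-J).
\end{equation}
A code missing $d$ therefore gives a set of generators, no two of which meet in dimension exactly $n-d$.

\section{Shortening and Puncturing}\label{sec:short}

In this section $V$ is a space of index $m\ge1$.

\subsection{Weightings}

\begin{defn}
For $f:\Gen(V)\to[0,1]$ let $\mu(f)$ be the mean of $f$. We call $f$ a \textbf{\textit{weighting}} if $\mu(f)>0$. We then write $A\sim f$ for a generator chosen with probability proportional to $f(A)$, and put
\[
\delta(f)=-\log_q\mu(f),\qquad p_f(v)=\Pr_{A\sim f}(v\in A),\qquad\eta(f)=\max_{v\ne0}p_f(v).
\]
For non-zero isotropic $v$ we put $\varphi_f(v)=p_f(v)/u_m$.
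\end{defn}

We have $\delta(f)\ge0$ and $\sum_vp_f(v)=Q^m$. Hence $\varphi_f$ has mean $1$ on the non-zero isotropic vectors, and $\eta(f)\ge u_m\ge Q^{-m}$.

\begin{defn}
Let $K$ be isotropic. The \textbf{\textit{shortening}} $f_K:\Gen(V_K)\to[0,1]$ is given by $f_K(A/K)=f(A)$. For any generator $B$, let $B^K$ be the generator $((B\cap K^\perp)+K)/K$ of $V_K$. The \textbf{\textit{puncturing}} $f^K$ assigns to $B'\in\Gen(V_K)$ the mean of $f$ over all $B$ with $B\cap K=0$ and $B^K=B'$.
\end{defn}

We abbreviate $\F_Qv$ to $v$ in this notation. Then
\begin{equation}\label{eq:short}
\mu(f_v)=\varphi_f(v)\mu(f).
\end{equation}
If $K\subseteq A$, then $A\cap((B\cap K^\perp)+K)=(A\cap B)+K$, so that
\begin{equation}\label{eq:meet}
\dim(A\cap B)=\dim(B\cap K)+\dim\big((A/K)\cap B^K\big).
\end{equation}

\begin{lem}\label{lem:puncture}
Let $f$ be a weighting and let $K$ be isotropic of dimension $k$. If $Q^k\eta(f)\le1/2$, then $\delta(f^K)\le\delta(f)+1$ and $\eta(f^K)\le2Q^k\eta(f)$.
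\end{lem}

\begin{proof}
For $B\sim f$, the event $B\cap K=0$ has probability at least $1/2$. By Witt's theorem, the fibres of $B\mapsto B^K$ on $\{B:B\cap K=0\}$ have equal size. So $\mu(f^K)\ge\mu(f)/2$. Moreover, a generator drawn from $f^K$ is distributed as $B^K$ conditioned on $B\cap K=0$. It contains a non-zero vector $w+K$ only if $B$ contains one of the $Q^k$ vectors in that coset.
\end{proof}

\subsection{Incidence Functions}

Functions on $V$ carry the norms $\|h\|^2=\sum_v|h(v)|^2$ and $\|h\|_\infty=\max_v|h(v)|$. For a generator $A$ we write $h(A)=\sum_{v\in A}h(v)$.

Let $\Us(V)$ be the real span of the indicator functions $1_A$ of generators, and let $\Us_0(V)=\{h\in\Us(V):h(0)=0\}$. These functions are supported on isotropic vectors. They are fixed by the unitary Fourier transform
\begin{equation}\label{eq:fourier}
\widehat h(w)=Q^{-m}\sum_vh(v)\psi(\ip vw),
\end{equation}
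because $A=A^\perp$ gives $\widehat{1_A}=1_A$.

Let $u\in\Us(V)$ be the mean of all the $1_A$. The number $u(A)=1+(Q^m-1)u_m$ is less than $q+1$ and does not depend on $A$. So $u$ is orthogonal to $\Us_0(V)$, and $g\mapsto g-g(0)u$ is the orthogonal projection of $\Us(V)$ onto $\Us_0(V)$.

For non-zero isotropic $v$ and $h\in\Us(V)$, define a function on $V_v$ by
\[
(S_vh)(w+\F_Qv)=\sum_{\lambda\in\F_Q}h(w+\lambda v)\qquad(w\in v^\perp).
\]
The function $S_v1_A$ is a multiple of $1_{A^v}$, so $S_vh\in\Us(V_v)$. Let $h_v$ be the projection of $S_vh$ onto $\Us_0(V_v)$.

\begin{lem}\label{lem:restrict}
For $h\in\Us_0(V)$, a non-zero isotropic vector $v$ and a generator $A$ containing $v$,
\[
\|h_v\|^2\le\|S_vh\|^2\le q^2\|h\|^2,\qquad\|h_v\|_\infty\le q^3\|h\|_\infty,\qquad|h_v(A/v)-h(A)|\le q^4\|h\|_\infty.
\]
\end{lem}

\begin{proof}
The first statement follows from the Cauchy--Schwarz inequality. For the others, note that $\|S_vh\|_\infty\le Q\|h\|_\infty$ and $(S_vh)(A/v)=h(A)$. Subtracting $(S_vh)(0)u$ gives the factors $2Q\le q^3$ and $Q(q+1)\le q^4$.
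\end{proof}

The next lemma shows that, when no vector is very popular, a suitable shortening contracts $h$. The operators in its proof are the usual finite Weyl operators.

\begin{lem}\label{lem:contract}
Let $f$ be a weighting with $\eta(f)\le q^{-29}$, and let $h\in\Us_0(V)$. Then some non-zero isotropic $v$ satisfies $\varphi_f(v)\ge1/4$ and $\|h_v\|^2\le\|h\|^2/q$.
\end{lem}

\begin{proof}
We may assume that $\|h\|=1$. Put $\eta=\eta(f)$ and $p=p_f$. Choose $A\sim f$, and then $v\in A$ uniformly. Let
\[
\Psi(v)=\sum_{\lambda\in\F_Q}\sum_{w\in v^\perp}h(w)h(w+\lambda v).
\]
Then $\Psi(0)=Q$, and $\Psi(v)=\|S_vh\|^2$ for $v\ne0$. We estimate the mean of $\Psi$.

A fixed $w\notin A$ is orthogonal to a proportion $1/Q$ of $A$. Since $h(0)=0$, the term $\lambda=0$ has mean at most $1/Q+\eta$.

By rescaling $v$, the other $Q-1$ terms all have the same mean. To express it, define for $c\in\F_Q$ the operators
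\[
(W^c_vg)(w)=\psi(c\ip wv)g(w+v),\qquad P^c_A=\E_{v\in A}W^c_v,\qquad P^c=\E_{A\sim f}P^c_A
\]
on complex functions on $V$. The indicator of $w\in v^\perp$ is the mean of $\psi(c\ip wv)$ over $c$. So the common mean is the average over $c\in\F_Q$ of
\[
I_c=\sum_wh(w)(P^ch)(w).
\]

First let $c\in\F_q$. If $h(w)h(w+v)\ne0$, then $w$, $v$ and $w+v$ are isotropic. Thus $\tr\ip wv=0$ and $\psi(c\ip wv)=1$. Fourier inversion and $\widehat h=h$ now give
\[
I_c=\E_{A\sim f}\E_{v\in A}\sum_wh(w)h(w+v)=\E_{A\sim f}\sum_{w\in A}|\widehat h(w)|^2=\sum_wp(w)h(w)^2\le\eta.
\]

Next let $c\notin\F_q$, and omit the superscript. The operators $W_v$ are unitary, and
\[
W_vW_{v'}=\psi(c\ip v{v'})W_{v+v'}=\psi\big((c-\overline c)\ip v{v'}\big)W_{v'}W_v.
\]
So $v\mapsto W_v$ is a representation of each generator $A$, and $P_A$ is an orthogonal projection. If $v'\notin A$, then the last phase differs from $1$ for some $v\in A$. As $P_AW_v=W_vP_A=P_A$, this forces $P_AW_{v'}P_A=0$. Hence
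\[
P_AP_BP_A=Q^{-m}|A\cap B|\,P_A.
\]
For independent $A,B\sim f$ we have $\E|A\cap B|=\sum_vp(v)^2\le1+\eta Q^m\le2\eta Q^m$. Therefore, in operator norm,
\[
\|P\|^2=\|P^2\|\le\E\|P_BP_A\|\le\big(Q^{-m}\E|A\cap B|\big)^{1/2}\le(2\eta)^{1/2}.
\]

In both cases $|I_c|\le(2\eta)^{1/4}\le q^{-7}$. It follows that
\[
\E\Psi\le\frac1Q+Qq^{-7}\le\frac9{8Q}.
\]
By Markov's inequality, $\Psi(v)>1/q$ with probability at most $9/16$. This event includes $v=0$. Each vector $v$ is chosen with probability $p(v)/Q^m$, so the event that $v\ne0$ and $\varphi_f(v)<1/4$ has probability at most $1/4$. Some $v$ avoids both events.
\end{proof}

\subsection{Dense Weightings Cover the Points Evenly}

\begin{thm}\label{thm:uniform}
Let $m$ be large, and let $f$ be a weighting with $\delta(f)\le m^2/25$ and $\eta(f)\le q^{-m}$. Then the variance of $\varphi_f$ over the non-zero isotropic vectors is less than $1/8$.
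\end{thm}

\begin{proof}
Suppose not, and put $g=p_f-u\in\Us_0(V)$. By \eqref{eq:um},
\[
\|g\|^2=(Q^m-1)u_m\operatorname{Var}\varphi_f\ge1/8,\qquad\|g\|_\infty\le q^{-m}.
\]
As $g$ is orthogonal to $u$, we have $\E_{A\sim f}\,g(A)=\|g\|^2$. So the function $h_0=2g/\|g\|^2$ satisfies
\[
\|h_0\|^2\le q^5,\qquad\|h_0\|_\infty\le q^{4-m},\qquad\E_{A\sim f}\,h_0(A)=2.
\]
Let $f_0$ agree with $f$ where $h_0(A)\ge1$, and vanish elsewhere. Since $h_0(A)\le Q^m$ always, $\mu(f_0)\ge Q^{-m}\mu(f)$.

We shorten $s=\lfloor3m/4\rfloor$ times. Given $(f_i,h_i)$ on a space of index $m-i$, we choose a vector $v$ as follows and put $f_{i+1}=(f_i)_v$ and $h_{i+1}=(h_i)_v$.
\begin{enumerate}
\item If $\eta(f_i)>q^{-29}$, choose $v$ attaining $\eta(f_i)$. The index exceeds $m/4$, so by \eqref{eq:short} the value of $\delta$ falls by at least $m/2-30$. The value of $\|h\|^2$ is multiplied by at most $q^2$.
\item Otherwise choose $v$ by Lemma \ref{lem:contract}. Then $\delta$ rises by at most $2$, and $\|h\|^2$ is multiplied by at most $q^{-1}$.
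\end{enumerate}
Since $\delta$ is never negative, the number $z$ of steps of the first kind satisfies
\[
z\le\frac{m^2/25+4m}{m/2-30}=0.08m+O(1).
\]
Consequently, for $0\le i\le s$,
\begin{equation}\label{eq:decay}
\|h_i\|^2\le q^{5+3z-i}\le q^{0.24m-i+O(1)}.
\end{equation}

For $i\le m/4$, Lemma \ref{lem:restrict} gives $\|h_i\|_\infty\le q^{4-m+3i}\le q^{4-m/4}$. For $i\ge m/4$, inequality \eqref{eq:decay} gives $\|h_i\|_\infty\le q^{-m/200+O(1)}$. Let $A$ be a generator in the support of $f_s$. By the last part of Lemma \ref{lem:restrict},
\[
h_s(A)\ge1-mq^{-m/200+O(1)}\ge1/2.
\]
But $A$ has $Q^{m-s}$ elements, so \eqref{eq:decay} gives
\[
h_s(A)\le q^{m-s}\|h_s\|\le q^{0.25m-0.255m+O(1)}.
\]
This is a contradiction for large $m$.
\end{proof}

\section{The Missing Distance Theorem for the Hermitian Rank Metric}\label{sec:main}

In the first two subsections $n$ is large, all spaces have index at most $n$, and $\Lambda=q^{n/4}$.

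\subsection{Finding a Prescribed Intersection}

\begin{defn}
A weighting $f$ is \textbf{\textit{light}} if $\eta(f)\le q^{-n}$. It is \textbf{\textit{spread}} if $\mu(f_K)\le\Lambda^{\dim K}\mu(f)$ for every isotropic $K$. A \textbf{\textit{core}} of $f$ is an isotropic subspace $K$, possibly zero, which maximises $\mu(f_K)\Lambda^{-\dim K}$.
\end{defn}

If $K$ is a core of $f$, then $f_K$ is spread and
\begin{equation}\label{eq:core}
0\le\delta(f_K)\le\delta(f)-\tfrac n4\dim K.
\end{equation}
If $f$ is not spread, then its cores are non-zero. A spread weighting on a space of index $m\ge0.8n$ is light, because
\begin{equation}\label{eq:spreadlight}
\eta(f)\le\Lambda u_m\le q^{1-1.35n}.
\end{equation}

\begin{prop}\label{prop:mix}
Let $f$ and $g$ be weightings on the same space of index $m\le n$, at least one of which is light. Let $x\ge0$ be an integer. Suppose that $\delta(f),\delta(g)\le n^2/45+1$ and that
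\[
\Pi:=m-x-\tfrac4n\big(\delta(f)+\delta(g)\big)\ge0.801n.
\]
Then there are generators $A,B$ with $f(A)g(B)>0$ and $\dim(A\cap B)=x$.
\end{prop}

\begin{proof}
We repeatedly replace $(f,g,x)$ by a triple on a space of smaller index, in such a way that a solution for the new triple gives one for the old. There are at most $n$ steps. Each step will raise $\delta(f)$ and $\delta(g)$ by at most $1$ each, lower $\Pi$ by at most $8/n$, and leave at least one weighting light. Thus at every stage
\begin{equation}\label{eq:invariant}
m\ge\Pi\ge0.8n,\qquad\delta(f),\delta(g)\le n^2/45+n+1\le m^2/25.
\end{equation}

\emph{Case 1: $f$ and $g$ are not both spread.} Spread weightings are light, so we may name the two weightings so that $f$ is not spread and $g$ is light. Let $K$ be a core of $f$, of dimension $k$. By \eqref{eq:core} and \eqref{eq:invariant}, $1\le k\le n/10$. So Lemma \ref{lem:puncture} applies to $g$ and $K$.

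Pass to $(f_K,g^K,x)$. A solution lifts by \eqref{eq:meet}. The index falls by $k$, the value $\delta(f)$ falls by at least $kn/4$, and $\delta(g)$ rises by at most $1$. Hence $\Pi$ falls by at most $4/n$. The weighting $f_K$ is spread, and so it is light.

\emph{Case 2: both are spread and $x\ge1$.} Theorem \ref{thm:uniform} applies to both. By Chebyshev's inequality, each of the conditions $\varphi_f<1/2$ and $\varphi_g<1/2$ holds on less than half of the non-zero isotropic vectors. Choose $v$ for which neither holds, and pass to $(f_v,g_v,x-1)$.

A solution lifts to a pair of generators containing $v$. Each $\delta$ rises by at most $1$, so $\Pi$ falls by at most $8/n$. Applying the spread condition to the isotropic subspaces of dimension $2$ through $v$ gives
\[
\eta(f_v)\le2\Lambda^2u_{m-1}\le q^{2+0.5n-1.6n}\le q^{-n}.
\]
So $f_v$ is light.

\emph{Case 3: both are spread and $x=0$.} The process must end in this case. Theorem \ref{thm:uniform} and the Cauchy--Schwarz inequality show that $\varphi_f\varphi_g$ has mean less than $9/8$. For independent $A\sim f$ and $B\sim g$, we obtain from \eqref{eq:um} that
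\[
\Pr(A\cap B\ne0)\le\frac1{Q-1}\sum_{v\ne0}p_f(v)p_g(v)\le\frac q{q^2-1}\cdot\frac98\le\frac34.
\]
So a solution exists.
\end{proof}

\subsection{Decomposing a Set of Generators}

To compare weightings shortened at different subspaces, we first move them to a common space.

\begin{lem}\label{lem:align}
Let $K$ and $L$ be isotropic, and put $K'=K+(L\cap K^\perp)$ and $L'=L+(K\cap L^\perp)$. These subspaces are isotropic, and $V_{K'}$ and $V_{L'}$ can be identified isometrically so that
\[
\dim(A\cap B)=\dim(K\cap L)+\dim(A^{K'}\cap B^{L'})
\]
for all generators $A,B$ with $A\cap K'=K$ and $B\cap L'=L$.
\end{lem}

\begin{proof}
Isotropy is immediate. Put $W=K^\perp\cap L^\perp$ and $Z=(K\cap L^\perp)+(L\cap K^\perp)$. The modular law gives
\[
K'^\perp=K^\perp\cap(L^\perp+K)=W+K,\qquad W\cap K'=Z.
\]
So inclusion induces an isometry $W/Z\to V_{K'}$. Since $A\cap K'^\perp=(A\cap W)+K$, it identifies $A^{K'}$ with the image of $A\cap W$. The same holds for $L'$ and $B$.

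Consider the natural map $A\cap B\to A^{K'}\cap B^{L'}$. Suppose that $a\in A\cap W$ and $a'\in B\cap W$ have the same image. Then $a-a'=k+l$ with $k\in K\cap L^\perp$ and $l\in L\cap K^\perp$. The vector $a-k=a'+l$ lies in $A\cap B$ and has that image. So the map is onto. Its kernel is $A\cap B\cap Z$, which equals $K\cap L$ because $K\cap L\subseteq Z\subseteq K'\cap L'$.
\end{proof}

\begin{prop}\label{prop:cores}
Let $V$ have large index $n$ and let $0\le x\le n/50$ be an integer. Suppose that no two members of $Y\subseteq\Gen(V)$ meet in dimension exactly $x$. Then there is a family $\mathscr K$, possibly empty, of isotropic subspaces of dimension at most $n/10$ such that
\begin{enumerate}
\item $\dim(K\cap L)\ge x+1$ for all $K,L\in\mathscr K$, including $K=L$;
\item each member of $\mathscr K$ lies in a member of $Y$, and all but at most $q^{-n^2/45}N_n$ members of $Y$ contain a member of $\mathscr K$.
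\end{enumerate}
\end{prop}

\begin{proof}
While more than $q^{-n^2/45}N_n$ members of $Y$ remain, take a core $K$ of the indicator function of the remaining set. Add $K$ to $\mathscr K$ and delete the generators containing it. By \eqref{eq:core}, $\dim K\le4n/45<n/10$. The second property holds when this procedure stops.

Let $K,L\in\mathscr K$ have dimensions $k,l$, and suppose that $\dim(K\cap L)\le x$. The generators deleted with $K$ and with $L$ define spread weightings $f$ on $V_K$ and $g$ on $V_L$, where
\[
\delta(f)\le n^2/45-kn/4,\qquad\delta(g)\le n^2/45-ln/4.
\]
In the notation of Lemma \ref{lem:align}, puncture $f$ at $K'/K$ and $g$ at $L'/L$. These subspaces have dimensions at most $l$ and $k$ respectively. By \eqref{eq:spreadlight} and Lemma \ref{lem:puncture}, the resulting weightings are light, and each $\delta$ rises by at most $1$. They are defined on a common space of index at least $n-k-l$.

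For the target dimension $x-\dim(K\cap L)$ we have
\[
\Pi\ge(n-k-l)-\frac n{50}-\Big(\frac{8n}{45}-k-l+\frac8n\Big)\ge0.801n.
\]
Proposition \ref{prop:mix} and Lemma \ref{lem:align} now give $A,B\in Y$ with $\dim(A\cap B)=x$. They are distinct because $x<n$, and this is a contradiction.
\end{proof}

\subsection{The Missing Distance Theorem}

\begin{thm}[The Missing Distance Theorem]\label{thm:main}
There is an absolute constant $d_0$ with the following property. Let $d_0\le d\le n$ and let $\Cd\subseteq\Her_{q,n}$ be any code missing $d$. Then there is a subset $\Cd'\subseteq\Cd$, possibly empty, in which all distances are less than $d$ and for which
\[
|\Cd\setminus\Cd'|\le q^{n^2-d^2/100}.
\]
In particular,
\begin{equation}\label{eq:FR}
\rho(\Cd)\ge\min\Big\{\frac{d^2}{100},\ \frac{n(n-d+1)}2\Big\}-1.
\end{equation}
\end{thm}

\begin{proof}
Suppose first that $d\ge0.98n$. Apply Proposition \ref{prop:cores} to $\{A_H:H\in\Cd\}$ with $x=n-d$. Let $\Cd'$ consist of the codewords whose graphs contain a member of $\mathscr K$. By \eqref{eq:graph}, all distances in $\Cd'$ are less than $d$. Also
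\begin{equation}\label{eq:remainder}
|\Cd\setminus\Cd'|\le2q^{n^2-n^2/45},
\end{equation}
which is stronger than required.

Now suppose that $d<0.98n$, and put $r=d+\lfloor d/49\rfloor$. Then $r<n$ and $d\ge0.98r$. The translates of an $r$-block partition $\Her_{q,n}$, so $\Cd$ has density at least $q^{-\rho(\Cd)}$ in one of them. This gives a code in $\Her_{q,r}$ which misses $d$ and has at least that density. Applying \eqref{eq:remainder} and Lemma \ref{lem:anticode} to it, and using $r-d+1>d/49$, we get
\[
q^{-\rho(\Cd)}\le2q^{-r^2/45}+q^{-r(r-d+1)/2}\le3q^{-d^2/98}\le q^{-d^2/100}.
\]
So $\Cd'=\emptyset$ will do.

Finally, \eqref{eq:FR} follows by applying Lemma \ref{lem:anticode} to $\Cd'$.
\end{proof}

\section{Moments of the Dual Distribution}\label{sec:moments}

When $d$ is small compared with $n$, the bound \eqref{eq:FR} can be improved if $d$ is even or the code is linear. Let $\Cd\subseteq\Her_{q,n}$ be a code with redundancy $\rho$.

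\subsection{The Moments and Even Distances}

\begin{defn}
For $B\in\Her_{q,n}$ put $\omega(B)=|\E_{H\in\Cd}\chi(\Tr BH)|^2$. For an integer $i\ge0$ and a real number $s\ge0$, the \textbf{\textit{signed}} and \textbf{\textit{unsigned moments}} of $\Cd$ are
\[
M_i=\sum_B\omega(B)b^{-iR(B)},\qquad L(s)=\sum_B\omega(B)q^{-sR(B)}.
\]
\end{defn}

If $\Cd$ is linear, then $\omega$ is the indicator function of the dual code $\Cd^\perp$. In that case $M_i$ is the value $W^R_{\Cd^\perp}(1,b^{-i})$ of the rank weight enumerator used in \cite{Fri}.

The function $L$ is non-increasing and log-convex. It satisfies $L(s)\ge\omega(0)=1$, and $L(0)=q^\rho$ by Parseval's identity. Also $M_i\le L(i)$, with equality for even $i$.

For $a\in\F_q^*$, the mean of $\chi(az\overline z)$ over $z\in\F_Q$ is $1/b$. Diagonalising $B$ therefore gives
\begin{equation}\label{eq:gauss}
\E_{y\in\F_Q^n}\chi(y^\dagger By)=b^{-R(B)}.
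\end{equation}
Let $H,J\in\Cd$ and an $n\times i$ matrix $U$ over $\F_Q$ be uniform and independent. Fourier inversion on $\Her_{q,n}$ and \eqref{eq:gauss} give the following form of the MacWilliams identity:
\begin{equation}\label{eq:macw}
M_i=q^{n^2}\Pr(H-J=UU^\dagger).
\end{equation}

\begin{lem}\label{lem:degenerate}
Suppose that $\Cd$ misses $d$ and that $\rho\le d(n-d)$. Put $\gamma=Q^{\rho/d-(n-d+1)}$. Then $\gamma\le1/4$ and $M_d\le3\gamma L(d)$.
\end{lem}

\begin{proof}
The bound on $\gamma$ is immediate. For $0\le i\le n$, put $\pi_i=q^{n^2}\Pr(H-J=G)$, where $G$ is an independent uniform Hermitian matrix of rank $i$. If an $n\times i$ matrix $U$ is conditioned to have rank $i$, then $UU^\dagger$ is distributed as $G$. So \eqref{eq:macw} gives $\pi_i\le\frac32L(i)$. Log-convexity and $L(d)\ge1$ then give
\begin{equation}\label{eq:pi}
\pi_i\le\tfrac32q^{(d-i)\rho/d}L(d)\qquad(0\le i\le d).
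\end{equation}

Now let $U$ be a uniform $n\times d$ matrix. Counting its possible kernels shows that it has rank $d-j$, where $j\ge1$, with probability at most $\frac32Q^{j(d-j)-jn}\le\frac32Q^{-j(n-d+1)}$. Conditioned on this event, $UU^\dagger$ has rank at least $d-2j$ by Sylvester's inequality. Its distribution is invariant under congruence, so it is uniform within each rank.

The case $j=0$ contributes nothing to \eqref{eq:macw}, since $\pi_d=0$. By \eqref{eq:pi},
\[
M_d\le\frac94L(d)\sum_{j\ge1}\gamma^j\le3\gamma L(d).\qedhere
\]
\end{proof}

\begin{prop}\label{prop:even}
Every code in $\Her_{q,n}$ which misses an even distance $d$ has redundancy greater than $d(n-d)$.
\end{prop}

\begin{proof}
Otherwise Lemma \ref{lem:degenerate} gives $L(d)=M_d\le\frac34L(d)$.
\end{proof}

\begin{note}
Proposition \ref{prop:even} is a spectral estimate of the same kind as the ratio bound. The eigenvalues concerned are studied in \cite{CG}. For odd $d$, cancellation may occur in $M_d$, and a further argument is needed.
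\end{note}

\subsection{Odd Distances in Linear Codes}

We use two known results. Let $T$ be a trilinear form on a product of three $\F_q$-spaces. Its \emph{analytic rank} is $a(T)=-\log_q\E\chi(T)$. Its \emph{slice rank} is the least number of terms in a sum equal to $T$, where each term is a linear form in one argument times a bilinear form in the other two.
\begin{enumerate}
\item There is an absolute constant $\kappa\ge1$ such that, over every finite field, the slice rank of $T$ is at most $\kappa(a(T)+1)$. This is due to Adiprasito, Kazhdan and Ziegler \cite{AKZ} and to Cohen and Moshkovitz \cite{CM}. See Lampert \cite{Lam} for a proof covering all finite fields.
\item By Warning's second theorem \cite[Chapter 6]{LN}, any $k$ quadratic forms on $\F_q^N$ have at least $q^{N-2k}$ common zeros.
\end{enumerate}

\begin{lem}\label{lem:bias}
For every $\F_q$-subspace $\Dd\subseteq\Her_{q,n}$,
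\[
\E_{B\in\Dd}\,b^{-R(B)}\ge\big(q^{-1}\E_{B\in\Dd}\,q^{-2R(B)}\big)^{2\kappa}.
\]
\end{lem}

\begin{proof}
Consider the $\F_q$-trilinear form $T(B,y,z)=\tr(y^\dagger Bz)$ on $\Dd\times\F_Q^n\times\F_Q^n$. Its analytic rank $a$ satisfies $q^{-a}=\Pr(Bz=0)=\E_{B\in\Dd}\,q^{-2R(B)}$. By the slice rank bound, $T$ vanishes on a product $\Dd'\times W_1\times W_2$ of $\F_q$-subspaces whose codimensions $r_0,r_1,r_2$ have sum at most $\kappa(a+1)$.

Choose $\lambda\in\F_Q$ with $\tr\lambda=1$, and put $W=W_1\cap\lambda^{-1}W_2$. Then $y^\dagger By=T(B,y,\lambda y)=0$ for $B\in\Dd'$ and $y\in W$. Only $r_0$ further quadratic equations on $W$ are needed to obtain $y^\dagger By=0$ for all $B\in\Dd$. By Warning's theorem, a uniform $y\in\F_Q^n$ has this last property with probability at least
\[
q^{-r_1-r_2-2r_0}\ge q^{-2\kappa(a+1)}.
\]
By \eqref{eq:gauss}, that probability equals $\E_{B\in\Dd}\,b^{-R(B)}$.
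\end{proof}

\begin{prop}\label{prop:linear}
Every linear code in $\Her_{q,n}$ which misses $d$ has redundancy at least $d(n-d-\kappa)/(2\kappa+1)$.
\end{prop}

\begin{proof}
We may assume that $\rho\le d(n-d)$, so $d$ is odd by Proposition \ref{prop:even}. Let $U$ be a uniform $n\times\frac{d-1}2$ matrix, and put $\Dd_U=\{B\in\Cd^\perp:BU=0\}$. Since $\Pr(BU=0)=q^{-(d-1)R(B)}$,
\[
M_{d-1+i}=\E_U\sum_{B\in\Dd_U}b^{-iR(B)}\qquad(i=0,1,2).
\]
Apply Lemma \ref{lem:bias} to each $\Dd_U$, and then Jensen's inequality with weights proportional to $|\Dd_U|$. This gives
\[
\frac{M_d}{L(d-1)}\ge\Big(\frac{L(d+1)}{qL(d-1)}\Big)^{2\kappa}.
\]
By log-convexity,
\[
\frac{L(d+1)}{L(d-1)}\ge\Big(\frac{L(d+1)}{L(0)}\Big)^{2/(d+1)}\ge q^{-2\rho/d}.
\]
As $L(d-1)\ge L(d)$, Lemma \ref{lem:degenerate} now shows that
\[
q^{-2\kappa(1+2\rho/d)}\le\frac{M_d}{L(d)}\le3\gamma\le q^{2\rho/d-2(n-d)}.
\]
Comparing exponents gives the result.
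\end{proof}

\subsection{Gaps in the Weight Distribution}

\begin{thm}\label{thm:gap}
There is an absolute constant $c>0$ such that the following holds for all $q$, $n$ and $d\ge1$. If a linear code $\Cd\subseteq\Her_{q,n}$ has no codeword of rank $d$, but has a codeword of rank greater than $d$, then
\[
\dim_{\F_q}\Cd\le n^2-c\,dn.
\]
\end{thm}

\begin{proof}
Since $\rho\ge1$, we may assume that $n$ is large. For $d\le n/2$, apply Proposition \ref{prop:linear}.

For $d>n/2$, take $\Cd'$ from Theorem \ref{thm:main}. If $|\Cd'|>|\Cd|/2$, then every codeword is a difference of two members of $\Cd'$, and so has rank less than $d$. This contradicts the hypothesis. Hence $|\Cd|\le2q^{n^2-d^2/100}$, and $\rho\ge dn/200-1$.
\end{proof}

The order $dn$ is best possible. For even $d<n$, Theorem \ref{thm:MHRD} with $e=d+1$ gives such a code with redundancy exactly $dn$.

\begin{cor}\label{cor:order}
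For all $q$ and $1\le d\le n$, there is a linear code in $\Her_{q,n}$ which misses $d$ and has redundancy at most $4d(n-d+1)$. Conversely, for each $0<\alpha\le1$ there is a constant $c_\alpha>0$, depending only on $\alpha$, such that a code $\Cd$ missing $d$ satisfies
\[
\rho(\Cd)\ge c_\alpha\,d(n-d+1)
\]
whenever $\Cd$ is linear, or $d$ is even, or $d\ge\alpha n$.
\end{cor}

\begin{proof}
For $d>n/2$, a linear $(d-1)$-block has redundancy $(n+d-1)(n-d+1)\le4d(n-d+1)$. For $d\le n/2$, use Theorem \ref{thm:MHRD} with odd $e\in\{d+1,d+2\}$, or the zero code if $e>n$. The redundancy is then at most $n(d+1)\le4d(n-d+1)$.

For the converse, the case $d\ge\alpha n$ follows from \eqref{eq:FR} and $\rho\ge1$. The same argument covers every code with $d\ge n/2$. For $d<n/2$, use Propositions \ref{prop:even} and \ref{prop:linear} when $n$ is large, and $\rho\ge1$ otherwise.
\end{proof}

\section{Largest Codes with a Missing Distance}\label{sec:exact}

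As an application of Proposition \ref{prop:cores}, we determine the extremal codes when $d$ is close to $n$. We begin with a lemma proved by the covering argument customary in Hilton--Milner theorems for vector spaces, as in \cite{HM}.

\begin{lem}\label{lem:cover}
Let $V$ have index $n$ and let $t\ge1$. Let $\mathscr K$ be a non-empty family of isotropic subspaces of dimension at most $n/10$, with $\dim(K\cap L)\ge t$ for all $K,L\in\mathscr K$. If no $t$-dimensional subspace lies in every member of $\mathscr K$, then at most $q^{-n/2}N_{n-t}$ generators contain a member of $\mathscr K$.
\end{lem}

\begin{proof}
Call a subspace a \emph{cover} if it meets every member of $\mathscr K$ in dimension at least $t$. Each member is a cover. Let $T$ be a cover of least dimension $\tau$, so that $t<\tau\le n/10$.

For a subspace $S$ of dimension $s\ge t$, let $\nu(S)$ count the generators containing some $K\in\mathscr K$ with $S\subseteq K$. Put $\beta=q^{-4n/5}$. We claim that
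\begin{equation}\label{eq:branch}
\nu(S)\le N_{n-t}\,q^{-n(s-t)}\beta^{\max\{\tau-s,0\}}.
\end{equation}
If $s>n/10$, then $\nu(S)=0$. If $\tau\le s\le n/10$, then $\nu(S)\le N_{n-s}\le N_{n-t}q^{-n(s-t)}$.

For $s<\tau$ we use downward induction. Some $L\in\mathscr K$ has $\dim(S\cap L)=t-i$ with $i\ge1$. Every $K\in\mathscr K$ containing $S$ then contains an $i$-dimensional subspace $I\subseteq L$ with $I\cap S=0$. There are at most $Q^{in/10}=(q^n\beta)^i$ choices for $I$. Summing \eqref{eq:branch} for the spaces $S+I$ proves \eqref{eq:branch} for $S$.

Every member of $\mathscr K$ contains a $t$-dimensional subspace of $T$, and there are at most $Q^{(\tau-t)n/10}$ of these. So the required number of generators is at most
\[
N_{n-t}(q^{n/5}\beta)^{\tau-t}\le q^{-3n/5}N_{n-t}.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:exact}
There is an absolute constant $n_0$ such that the following holds for all $q$, all $n\ge n_0$ and $0.99n\le d\le n$. Every code $\Cd\subseteq\Her_{q,n}$ which misses $d$ satisfies
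\[
|\Cd|\le q^{(d-1)^2},
\]
with equality if and only if $\Cd$ is a $(d-1)$-block.
\end{thm}

\begin{proof}
Put $r=d-1$ and $t=n-r$, so that $t\le n/100+1$. Assume that $|\Cd|\ge q^{r^2}$. By Example \ref{ex:block}, it suffices to show that $\Cd$ lies in an $r$-block.

Apply Proposition \ref{prop:cores} to the graphs of the codewords, with $x=t-1$. Since $n^2=r^2+2nt-t^2$, the number $E$ of exceptional codewords satisfies
\begin{equation}\label{eq:exception}
E\le2q^{n^2-n^2/45}\le2q^{r^2-t^2+2n-n^2/450}<\tfrac12q^{r^2-t^2}.
\end{equation}
Now $E+q^{-n/2}N_r<q^{r^2}$. So $\mathscr K$ is non-empty and, by Lemma \ref{lem:cover}, its members contain a common $t$-dimensional subspace $T$. As $T$ lies in the graph of a codeword, the matrices whose graphs contain $T$ form an $r$-block $\mathscr B$. At most $E$ codewords lie outside $\mathscr B$. After a translation and a change of basis, $\mathscr B$ consists of the matrices $H\oplus0$ with $H\in\Her_{q,r}$.

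Suppose that there is a codeword
\[
J=\begin{pmatrix}J_1&X\\X^\dagger&J_2\end{pmatrix}\notin\mathscr B,
\]
where $J_2$ has order $t$. Put $e=R(J_2)$, and let $a$ be the rank of $X$ restricted to $\ker J_2$. Then $1\le e+a\le t$. Let $N\subseteq\F_Q^r$ be the orthogonal complement of $X\ker J_2$, which has dimension $r-a$.

In $(H\oplus0)-J$, first eliminate a non-singular block of $J_2$ of order $e$. Then use the $a$ independent columns of $X$ on $\ker J_2$, and the corresponding rows, to clear all entries of the leading block outside $N\times N$. This gives
\[
R\big((H\oplus0)-J\big)=e+2a+R\big((H-J_1')|_N\big),
\]
where the Hermitian matrix $J_1'$ does not depend on $H$. The distance is $d=r+1$ exactly when the form $(H-J_1')|_N$ has corank $e+a-1$. This number lies between $0$ and $t-1\le r-a$.

For uniform $H$, the restricted form is uniform in $\Her_{q,r-a}$. By \eqref{eq:corank}, at least $\frac12q^{r^2-(t-1)^2}$ members of $\mathscr B$ are at distance $d$ from $J$. None of them is a codeword. So \eqref{eq:exception} gives
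\[
|\Cd|\le q^{r^2}-\tfrac12q^{r^2-(t-1)^2}+E<q^{r^2},
\]
a contradiction. Hence $\Cd\subseteq\mathscr B$.
\end{proof}

The same argument applies in the polar space itself.

\begin{cor}
Let $V$ have large index $n$ and let $1\le t\le n/100+1$. If no two members of $Y\subseteq\Gen(V)$ meet in dimension exactly $t-1$, then $|Y|\le N_{n-t}$. Equality holds if and only if $Y$ consists of all generators through an isotropic subspace of dimension $t$.
\end{cor}

\begin{proof}
Put $r=n-t$ and assume that $|Y|\ge N_r$. As above, all but $E$ members of $Y$ contain a fixed isotropic subspace $T$ of dimension $t$, where $E$ satisfies \eqref{eq:exception}.

Suppose that some $B\in Y$ does not contain $T$, and put $j=t-1-\dim(B\cap T)\ge0$. Each $j$-dimensional subspace of $B^T$ is the intersection of $B^T$ with exactly $q^{(r-j)^2}$ generators of $V_T$ \cite[Section 9.4]{BCN}. By \eqref{eq:meet}, at least $q^{r^2-j^2}>E$ generators through $T$ meet $B$ in dimension $t-1$. These are not in $Y$, so $|Y|<N_r$, a contradiction.
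\end{proof}

\end{document}
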